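# Approaching Ex Post Budget Balance in Mechanism Design through Welfare Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many welfare optimizations a mediator needs to nearly minimize the variance of its budget while keeping efficiency and dominant strategy incentive compatibility. For $N$ players with independent types and values in $[0,1]$, we construct a randomized VCG mechanism whose revenue has mean zero and a standard deviation within $\varepsilon N$ of the least that any VCG mechanism attains. For $2^{-N}\le\varepsilon\le1/2$, it evaluates the optimal welfare $\exp(O(\sqrt{N\log(1/\varepsilon)}))$ times, regardless of the numbers of types and decisions. For $\varepsilon$ between $e^{-N/288}$ and a small constant, we prove a black-box lower bound whose exponent has the same order, already with three equally likely types per player. Minimizing the expected surplus subject to never running a deficit is harder: additive error $1$ takes $\exp(\Omega(N))$ evaluations. If ex post individual rationality is also required and is feasible, then quasi-polynomially many evaluations give error $\varepsilon N$ for fixed $\varepsilon$, finite type sets, and any known prior.

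## 1 Introduction

A mediator who runs a market or a joint project wants to choose the decision of highest total value, make truthful reporting a dominant strategy, and neither keep nor lose money. These goals cannot in general be met at every profile of types [3]. Osogami, Kinoshita, and Wasserkrug [1] therefore ask for budget balance and individual rationality (IR) only in expectation. For independent types, they show that a Vickrey–Clarke–Groves (VCG) mechanism with a constant pivot rule achieves this whenever any VCG mechanism does. Their bottleneck is the number of times an efficient decision must be computed, and sampling reduces it from exponential to polynomial.

A budget that balances on average can still be far from balanced in a given run. With $N$ players, values in $[0,1]$, and a constant pivot rule, the standard deviation of the revenue is $N-1$ times that of the optimal welfare. It can have order $N^{3/2}$ even when exact balance is possible. Ex post guarantees are left open in [1], as are efficient methods for dependent or continuous types. The direct approach optimizes over all pivot rules, and it needs the welfare at all $K^N$ profiles when each player has $K$ types.

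We ask how many welfare evaluations are really needed. For the least root-mean-square (RMS) revenue, the answer at a small fixed accuracy per player is $\exp(\Theta(\sqrt N))$. The table summarizes our results. The benchmark is always the best VCG mechanism for the stated goal, and $\varepsilon_0$ is a small absolute constant.

| Goal | Assumptions | Welfare evaluations |
|---|---|---|
| Least RMS revenue, within $\varepsilon N$ | Independent types; $e^{-N/288}\le\varepsilon\le\varepsilon_0$ | $\exp(\Theta(\sqrt{N\log(1/\varepsilon)}))$ |
| The same goal | Known independent prior; two types | $O(N^4/\varepsilon^2)$ |
| The same goal, against a benchmark with RMS payments at most $B$ | Any prior with a conditional sampler; $B\ge1$; $\varepsilon\le\varepsilon_0$; $N\ge(B/\varepsilon)^2$ | At most $O(NB/\varepsilon)+e^{O(B/\varepsilon)}$; at least $e^{\Omega(B/\varepsilon)}$ |
| Least mean revenue without deficit, within $1$ | Known independent prior; three types | $\exp(\Theta(N))$ |
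| Least mean revenue without deficit and with ex post IR, within $\varepsilon N$ | Any known prior; $K$ types; feasible constraints | $\exp(O(\varepsilon^{-2}\log^3(NK/\varepsilon)))$ |

Sections 3–5 formulate the problems and solve the least-variance problem analytically. Our first contribution evaluates this solution with short random walks on type profiles (Section 6). The walks allow continuous types, and under independence they can preserve the interim utilities and expected revenue of the mechanisms in [1]. Second, we prove that the resulting exponents are optimal up to constant factors (Section 7). Third, we treat mechanisms that never run a deficit (Section 8).

## 2 Related work

The closest work is [1], which builds on the linear program of [2]. Both constrain the mean of the revenue, whereas we control its realizations. Under Bayesian incentives and independent types, payments can be rearranged from ex ante to ex post balance [6], and revenue maximization reduces to polynomially many welfare optimizations [14]. Our lower bounds concern dominant strategies.

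Redistribution mechanisms have been derived for structured auctions [7, 8] and learned with neural networks [9, 10]. Recent work gives asymptotically optimal redistribution for a public project [11] and bounds the worst-case deficit of efficient trade [12]. Nath and Sandholm [13] study general domains while relaxing efficiency. We are not aware of an earlier subexponential upper bound, or superpolynomial lower bound, on the evaluations needed for near-optimal redistribution in general environments.

Our analytical solution is the Hoeffding decomposition [15] applied to the classical criterion for balance [5]. The exponent $\sqrt N$ comes from approximate inclusion–exclusion [16] and the approximate degree of OR [17, 18]. The polynomial behind Theorem 1 follows [18, 19]. Such polynomials have been used for local estimators in junta testing [20], and their duals for moment-matching lower bounds [21]. We also use Gaussian interpolation and Lindeberg's replacement method. Theorem 5 rests on the locality of packing programs [22, 23] and the simulation of local algorithms by queries [24].

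## 3 Settings

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, be the set of players and $\mathcal D$ a finite set of decisions. Player $n$ has a type $t_n$ in a finite or standard Borel space $\mathcal T_n$ and a measurable value $v_n(d;t_n)\in[0,1]$. The profile $t$ has prior $\mathbb P$. A player's utility is its value minus its payment $\tau_n$, and the revenue is $R=\sum_n\tau_n$. The optimal welfare

$$w(t)=\max_{d\in\mathcal D}\sum_n v_n(d;t_n)$$

changes by at most $1$ when one type changes.

A *welfare evaluation* takes any profile and returns an efficient decision $d$, with ties broken in a fixed order, together with the functions $v_n(d;\cdot)$. Looking up these functions for a named decision also counts as one evaluation. A *mechanism* is a possibly randomized algorithm that receives the reports, accesses the values only through evaluations, and outputs a decision and integrable payments. Its cost is its maximum number of evaluations, including any preprocessing or training. Other computation is free and uses real arithmetic.

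We consider the following properties.

- **[DE]** The chosen decision maximizes the total reported value.
- **[DSIC]** Whatever the others report, no misreport raises a player's utility, in expectation over the mechanism's coins.
- **[$\theta$-IR]** The expected utility of player $n$ given $t_n$ is at least $\theta(t_n)$. *Ex post $\theta$-IR* requires this utility bound at every profile.
- **[SBB]** $\mathbb E[R]=0$.
- **[Ex post WBB]** $R\ge0$ at every profile.

Expectations and norms of $R$ are taken over both types and coins. We write $c$ and $C$ for positive absolute constants whose values may change between occurrences.

## 4 Optimization problems for ex post budget balance

A VCG mechanism chooses an efficient decision $d$ and charges $\tau_n=h_n(t_{-n})-\sum_{i\ne n}v_i(d;t_i)$. It satisfies DE and DSIC for every pivot rule $h$. If $h$ is randomized, it satisfies them for every realization of the coins. Its revenue is

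$$R(t)=\sum_n h_n(t_{-n})-(N-1)\,w(t).\tag{1}$$

We define four benchmarks as infima over deterministic, square-integrable pivot rules:

$$\begin{aligned}
\mathrm{OPT}_2&=\inf\|R\|_2,\\
\mathrm{OPT}_2(B)&=\inf\Big\{\|R\|_2:\ \tfrac1N\textstyle\sum_n\|\tau_n\|_2^2\le B^2\Big\},\\
\mathrm{OPT}_+&=\inf\{\mathbb E[R]:\ \text{ex post WBB}\},\\
\mathrm{OPT}_+^\theta&=\inf\{\mathbb E[R]:\ \text{ex post WBB and ex post }\theta\text{-IR}\}.
\end{aligned}$$

Constants can be added to pivot rules, so $\mathrm{OPT}_2$ is also the least standard deviation of the revenue. The last two benchmarks are the objectives of optimal-in-expectation redistribution [7, 10].

Clarke's pivot rule has payments in $[0,1]$. Hence all four benchmarks are at most $N$ when $B\ge1$ and $\theta\equiv0$, and we measure errors on the scale $\varepsilon N$.

## 5 Analytical solution to the least-variance problem

Let $E_nu=\mathbb E[u\mid t_{-n}]$ and $G=\frac1N\sum_nE_n$. Each $E_n$ is an orthogonal projection of $L^2(\mathbb P)$, so $G$ is self-adjoint with spectrum in $[0,1]$.

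When types are independent, the $E_n$ commute. The operators

$$\Pi_J=\prod_{n\in J}E_n\prod_{n\notin J}(I-E_n),\qquad J\subseteq\mathcal N,$$

are then mutually orthogonal projections that sum to $I$, and $G=\sum_J\frac{|J|}{N}\Pi_J$. Write $\Pi=\Pi_\emptyset$.

**Lemma 1.** *For independent types, $\mathrm{OPT}_2=(N-1)\|\Pi w\|_2$. An optimal pivot rule is*

$$h_n=(N-1)\,E_n\prod_{i<n}(I-E_i)\,w.\tag{2}$$

The product in (2) expands into exponentially many terms of alternating sign. With two types, it can nevertheless be sampled directly.

**Proposition 1.** *Suppose that types are independent and each player has two types with known probabilities. For $0<\varepsilon\le1$, a randomized VCG mechanism of cost $O(N^4/\varepsilon^2)$ satisfies SBB and $\|R\|_2\le\mathrm{OPT}_2+\varepsilon N$.*

## 6 Evaluating the analytical solution with random walks

Under independence, $\Pi$ projects onto the kernel of $G$, and all other eigenvalues of $G$ are at least $1/N$. A polynomial in $G$ of degree about $\sqrt N$ therefore approximates $\Pi$. Powers of $G$ can be sampled by resampling one type at a time. A walk that first resamples player $n$ never uses that player's report, so it can enter $h_n$.

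**Algorithm 1 (pivot rule for player $n$).** The inputs are an integer $S$ and a polynomial $q$ of degree less than $k$ with $q(0)=1$. Write $1-(1-x)q(x)=\sum_{r=1}^k a_rx^r$.

1. Form $t^{(1)}$ from $t_{-n}$ by drawing the $n$th type from $\mathbb P[\cdot\mid t_{-n}]$.
2. For $r=2,\dots,k$, form $t^{(r)}$ from $t^{(r-1)}$ by resampling a uniformly random player's type given the other types.
3. Compute $\sum_r a_rw(t^{(r)})$.
4. Average this quantity over $S$ independent walks, and let $h_n$ be $\frac{N-1}{N}$ times the average.

Different players use independent coins. For independent types, the algorithm needs only samples from the prior.

**Lemma 2.** *Suppose that the absolute values of the coefficients of $q$ sum to at most $9^k$, and let $0<\delta\le1$. For any prior and a suitable $S$, Algorithm 1 gives a VCG mechanism of cost $kN+e^{O(k)}/\delta^2$. It satisfies $\mathbb E[h_n]=\frac{N-1}{N}\mathbb E[w]$, hence SBB, and*

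$$\|R\|_2\le(N-1)\big(\|q(G)(I-G)w\|_2+\delta\big).$$

**Theorem 1.** *Suppose that types are independent and can be sampled, and let $2^{-N}\le\varepsilon\le1/2$. A randomized VCG mechanism of cost $\exp(O(\sqrt{N\log(1/\varepsilon)}))$ satisfies SBB and*

$$\|R\|_2\le\mathrm{OPT}_2+\varepsilon N.$$

*Given constants $\eta_n$, a variant with the same cost bound has exactly the interim utilities and expected revenue of the pivot rule $h_n=\eta_n$. It satisfies $\|R-\mathbb E[R]\|_2\le\mathrm{OPT}_2+\varepsilon N$.*

Thus the constants learned in [1] keep their guarantees, in expectation over our coins, while the standard deviation of the budget becomes nearly optimal.

For dependent types, $G$ may have much smaller positive eigenvalues. A benchmark needs large payments to exploit them, which leads to the next result.

**Theorem 2.** *Let $\mathbb P$ be any prior whose conditionals $\mathbb P[\cdot\mid t_{-n}]$ can be sampled, and let $B\ge1$ and $0<\varepsilon\le1$. A randomized VCG mechanism of cost $O(NB/\varepsilon)+\exp(O(B/\varepsilon))$ satisfies SBB and $\|R\|_2\le\mathrm{OPT}_2(B)+\varepsilon N$.*

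Here $B$ restricts only the benchmark, and we make no claim about IR.

## 7 Lower bounds on the number of welfare evaluations

All our lower bounds use one family of environments. Fix $m\le N$, and give $\Omega=\{0,\frac12,1\}^m$ the uniform distribution.

**Definition 1.** For $f:\Omega\to[-1,1]$, the environment $\mathcal E_f$ has $\mathcal T_n=[0,1]$ and $\mathcal D=\{0,\frac14,\frac12,\frac34,1\}^N$. Types are independent, uniform on $\{0,\frac12,1\}$ for $n\le m$, and uniform on $\{0,1\}$ for $n>m$. Put $\chi(d)=\prod_{n>m}(2d_n-1)$. Let $F(d)=f(d_1,\dots,d_m)\chi(d)$ if $d$ lies in the support of $\mathbb P$, and let $F(d)=0$ otherwise. The values are

$$v_n(d;t_n)=\frac34-\frac{(t_n-d_n)^2}{2}+\frac{F(d)}{100N}.$$

The mechanism knows everything except $f$. Because the type spaces are intervals, the bounds apply to all mechanisms with DE and DSIC. If each type space is restricted to its support, the same proofs apply to all randomized VCG mechanisms.

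**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $m=N$ and $0<\varepsilon\le\varepsilon_0$. Consider a mechanism of cost $Q$ that satisfies DE and DSIC in every $\mathcal E_f$.*

*(a) If $\varepsilon\ge e^{-N/288}$ and $\|R\|_2\le\varepsilon^{-1}\mathrm{OPT}_2+\varepsilon N$ in every $\mathcal E_f$, then $Q\ge\exp(c\sqrt{N\log(1/\varepsilon)})$.*

*(b) If $B\ge1$, $N\ge(B/\varepsilon)^2$, and $\|R\|_2\le\mathrm{OPT}_2(B)+\varepsilon N$ in every $\mathcal E_f$, then $Q\ge\exp(cB/\varepsilon)$.*

Part (a) matches Theorem 1 even though it allows an extra factor $1/\varepsilon$. By part (b) and Theorem 2, the least excess over $\mathrm{OPT}_2(B)$ that polynomial cost can guarantee has order $N/\log N$ for fixed $B$.

The proof builds $f$ from one of two Gaussian fields. One permits almost exact balance, and the other does not. Their covariances agree at nearby profiles and are exponentially small at distant ones. Closeness in total variation would not suffice, because a mechanism can concentrate its imbalance on rare events. We therefore compare the densities of its observations pointwise.

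## 8 Mechanisms that never run a deficit

With three types and a known prior, $3^N$ evaluations determine the linear program for $\mathrm{OPT}_+$. For this objective, exponential cost cannot be avoided.

**Theorem 4.** *There are absolute constants $c,m_0>0$ with the following property. Let $m_0\le m\le N$. For every mechanism of cost at most $1.02^m$ that satisfies DE and DSIC in all $\mathcal E_f$, some $\mathcal E_f$ has*

$$\mathbb E|R|\ \ge\ m\cdot\mathrm{OPT}_++\frac{cN}{\sqrt m\,\log m}.$$

Under ex post WBB, the left side is the expected revenue. Taking $m=N$ shows that an additive error $o(\sqrt N/\log N)$ requires exponential cost, even with an approximation factor of $N$.

The benchmark in this theorem may charge very large payments. Ex post IR rules these out and turns the problem into a packing program.

**Theorem 5.** *Suppose that each player has at most $K$ types and that the probabilities $\mathbb P(t)$ are known. The types may be dependent. Let $\theta\ge0$, and suppose that some VCG mechanism satisfies ex post WBB and ex post $\theta$-IR. For $0<\varepsilon\le1/2$, a deterministic VCG mechanism of cost $\exp(O(\varepsilon^{-2}\log^3(NK/\varepsilon)))$ satisfies both constraints exactly and has $\mathbb E[R]\le\mathrm{OPT}_+^\theta+\varepsilon N$.*

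## 9 Conclusion

For independent types and bounded values, minimizing the standard deviation of the budget to a small fixed accuracy per player takes $\exp(\Theta(\sqrt N))$ welfare evaluations. This holds from three types per player up to continuous type spaces.

The results have limitations. The lower bounds concern black-box access to general environments, so structured markets may be easier. We have not optimized the constants or run experiments. We do not know the cost of approximating $\mathrm{OPT}_+$ within $\varepsilon N$ for fixed $\varepsilon$, or whether the cost in Theorem 5 is optimal.

## A Details

### A.1 Details of Section 7: the environments

For functions on $\Omega$, the norms, inner products, and projections $\Pi_J$ refer to the uniform distribution on $\Omega$.

**Lemma 3.** *The environment $\mathcal E_f$ has the following properties.*

*(i) Each evaluation can be simulated by reading at most one value of $f$.*

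*(ii) Under DE and DSIC, $\mathbb E[R\,z\chi]=-\frac{N-1}{100}\langle f,z\rangle$ for every $z$ on $\Omega$ with $\Pi z=z$.*

*(iii) For $n\le m$, let $u_n$ be a function on $\Omega$ that does not depend on $t_n$. Put $u_n=0$ for $n>m$. Some VCG mechanism has $\tau_n=\frac{N-1}{100N}(u_n-f)\chi$ on the support of $\mathbb P$.*

*Proof.* (i) Suppose that $|d_n-t_n|\ge1/4$. Moving $d_n$ to the multiple of $1/4$ nearest to $t_n$ gains at least $\frac1{32}-\frac1{128}-\frac2{100}>0$. Hence every efficient decision has $|d_n-t_n|<1/4$ for all $n$. At most one such decision lies in the support, and $F$ vanishes on the others. This proves (i). It also shows that a profile $t$ in the support has efficient decision $t$ and welfare $w=3N/4+f\chi/100$.

(ii) We use the envelope argument of [4]. Fix $n$ and $t_{-n}$. For $t_n=a$, let $x(a)$ be the expectation of $d_n$, $U(a)$ the truthful expected utility, and $W(a)$ the optimal welfare. DSIC gives

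$$U(b)+b^2/2\ \ge\ U(a)+a^2/2+(b-a)x(a),$$

and DE gives the same inequality for $W$. Thus $U+a^2/2$ and $W+a^2/2$ are convex and Lipschitz, with a common subgradient at every point. They differ by a constant $h_n(t_{-n})$, so $\mathbb E[R\mid t]$ has the form (1). Since $E_n(z\chi)=0$ for every $n$, the pivot terms and the constant $3N/4$ are orthogonal to $z\chi$. The claim follows from $\chi^2=1$ on the support.

(iii) On the support, each player's value is $w/N$. Take $h_n=\frac{N-1}{N}\big(\frac{3N}{4}+\frac{u_n\chi}{100}\big)$. ∎

### A.2 Details of Sections 7 and 8: comparing random environments

Let $X^0$ and $X^1$ be random functions on $\Omega$. Independently of them, let $\zeta$ have i.i.d. values with density $\varphi(x)=1/(\pi\cosh x)$, whose variance is $\pi^2/4$. Given $M\ge3$ and $0<\alpha\le1$, define *world* $i\in\{0,1\}$ by

$$g=X^i+\zeta,\qquad \bar g=\max\{-M,\min\{g,M\}\},\qquad f=\frac{\alpha}{M}\,\bar g.$$

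Write $\mathbf E_i$ and $\mathbf P_i$ for expectation and probability in world $i$, and put

$$\gamma=\frac{(N-1)\alpha}{100M}.$$

For $A\subseteq\Omega$, the density of $g|_A$ at $y$ in world $i$ is

$$D_i(A,y)=\mathbf E_i\,\Phi(X^i),\qquad \Phi(x)=\prod_{t\in A}\varphi(y_t-x_t).$$

With $u=\tanh x$, the ratios $\varphi'/\varphi$, $\varphi''/\varphi$, and $\varphi'''/\varphi$ equal $-u$, $2u^2-1$, and $5u-6u^3$. Consequently, all partial derivatives of orders one, two, and three satisfy

$$|\partial\Phi|\le\Phi,\qquad|\partial^2\Phi|\le\Phi,\qquad|\partial^3\Phi|\le2\Phi.\tag{3}$$

If $X^i(t)$ is sub-Gaussian with variance proxy at most $1$, then $\mathbf E_i e^{|g(t)|/2}\le C$. Hence

$$\mathbf P_i(|g(t)|>M)+\mathbf E_i\big(g(t)-\bar g(t)\big)^2\le Ce^{-M/2}.\tag{4}$$

**Lemma 4.** *Suppose that $D_1(A,y)\le2D_0(A,y)$ for all $y$ and all $A$ with $|A|\le Q$. Then every mechanism of cost $Q$ satisfies $\mathbf E_1\|R\|_p^p\le2\,\mathbf E_0\|R\|_p^p$ for $p=1,2$.*

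*Proof.* Fix the profile and the coins, whose distribution is the same in both worlds. By Lemma 3(i), we can simulate the mechanism by adaptively reading at most $Q$ distinct values of $g$. A complete sequence $y$ of answers determines both the output and the set $A$ that was read. Its density in world $i$ is $D_i(A,y)$. Integrate $|R|^p$ against these densities, and then average over the profile and coins. ∎

## B Proofs

### B.1 Proofs of the lemma and proposition in Section 5

*Proof of Lemma 1.* Since $\Pi h_n=0$, equation (1) gives $\Pi R=-(N-1)\Pi w$. Thus $\|R\|_2\ge(N-1)\|\Pi w\|_2$. The telescoping identity

$$I-\Pi=\sum_nE_n\prod_{i<n}(I-E_i)\tag{5}$$

shows that the rule (2) has $R=-(N-1)\Pi w$. ∎

*Proof of Proposition 1.* With two types, $(I-E_i)u(t)=(1-\mathbb P[t_i])(u(t)-u(t'))$, where $t'$ flips the type of player $i$.

Flip each player $i<n$ independently with probability $1/2$, resample player $n$, and evaluate $w$. Multiply the result by $(-1)^{\#\text{flips}}\prod_{i<n}2(1-\mathbb P[t_i])$. This is an unbiased estimate of $E_n\prod_{i<n}(I-E_i)w(t)$ that does not use $t_n$.

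Let $p_i$ and $1-p_i$ be the probabilities of player $i$'s types. The second moment of the estimate, averaged over $t$, is at most $N^2\prod_{i<n}4p_i(1-p_i)\le N^2$. Average $\lceil N^3/\varepsilon^2\rceil$ independent copies for each $n$, and use the averages in (2). The revenue is $-(N-1)\Pi w$ plus a mean-zero error of norm at most $(N-1)\varepsilon$. ∎

### B.2 Proofs of the lemma and theorems in Section 6

*Proof of Lemma 2.* We have $\sum_ra_r=1$ and $L:=\sum_r|a_r|\le2\cdot9^k$. Given $t$, a walk for player $n$ has mean $\sum_ra_rE_nG^{r-1}w$. Averaging over $t$ gives the formula for $\mathbb E[h_n]$. Summing over $n$ gives

$$\mathbb E[R\mid t]=-(N-1)\,q(G)(I-G)w.$$

Since $|w(t^{(r)})-w(t)|\le r$, the output of each walk is within $kL$ of $w(t)$. The $NS$ walks are independent given $t$, so

$$\operatorname{Var}(R\mid t)\le\frac{(N-1)^2k^2L^2}{NS}.$$

Take $S=\lceil k^2L^2/(N\delta^2)\rceil$. The cost is $1+kNS\le kN+e^{O(k)}/\delta^2$. ∎

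Below, $T_d$ is the Chebyshev polynomial of degree $d$. Call the sum of the absolute values of a polynomial's coefficients its *weight*. Weight is submultiplicative, and the Chebyshev recurrence shows that $T_d$ has weight at most $3^d$. Composing $T_d$ with an affine map of weight at most $3$ gives weight at most $9^d$.

*Proof of Theorem 1.* Let $\ell=\min\{N,\lceil\log_2(3/\varepsilon)\rceil\}$ and $d=\lceil(\ell+1)\sqrt{N/\ell}\rceil$. For $1\le j\le\ell$, put

$$d_j=\big\lceil\sqrt{N/j}\,\big\rceil,\qquad c_j=\frac Nj\Big(1-\cos\frac{\pi}{2d_j}\Big)\le\frac{\pi^2}{8}<2.$$

Define

$$q(x)=\frac{T_d(1+\ell/N-x)}{T_d(1+\ell/N)}\ \prod_{j=1}^{\ell}T_{d_j}(1-c_jx).$$

Then $q(0)=1$, the degree of $q$ is $O(\sqrt{N\ell})$, and its weight is at most $9^{\deg q}$.

The $j$th factor of the product vanishes at $j/N$ and has absolute value at most $1$ on $[0,1]$. On $[\ell/N,1]$, the numerator of the first factor has absolute value at most $1$. Its denominator satisfies

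$$T_d(1+\ell/N)\ge\tfrac12\big(1+\sqrt{\ell/N}\big)^d\ge\tfrac12\,2^{d\sqrt{\ell/N}}\ge2^\ell.$$

Therefore $|q(j/N)|\le\varepsilon/3$ for all $1\le j\le N$. When $\ell=N$, all these values are zero.

Since $|(I-G)w|\le1$, the spectral decomposition of $G$ gives

$$\|q(G)(I-G)w\|_2\le\|\Pi w\|_2+\varepsilon/3.$$

Lemmas 1 and 2 with $\delta=\varepsilon/3$ prove the first claim. Polynomial factors in $N$ and $1/\varepsilon$ are absorbed in the cost bound because $\varepsilon\ge2^{-N}$.

For the variant, let $\hat\mu$ be the average of $w$ over $\lceil9N^2/\varepsilon^2\rceil$ fresh profiles. Add $\eta_n-\frac{N-1}{N}\hat\mu$ to $h_n$. The new pivot has mean $\eta_n$ and is independent of $t_n$, so the interim utility is $\mathbb E[w\mid t_n]-\eta_n$. By (1), the expected revenue also equals that of the constant rule. The added term has standard deviation at most $(N-1)\varepsilon/3$ in the revenue. ∎

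*Proof of Theorem 2.* Let $k=\lceil8B/\varepsilon\rceil$ and

$$q(x)=\frac1{2k-1}\Big(1+2\sum_{i=1}^{k-1}T_i(1-2x)\Big).$$

Its weight is at most $9^k$. For $x=\sin^2\vartheta$, it equals $\frac{\sin((2k-1)\vartheta)}{(2k-1)\sin\vartheta}$. Hence $q(0)=1$, and on $[0,1]$ we have $|q(x)|\le1$ and $\sqrt x\,|q(x)|\le1/k$.

Take any pivot rule $h^*$ that is admissible for $\mathrm{OPT}_2(B)$, with payments $\tau_n^*$ and revenue $R^*$. Writing $v_n$ for the value at the efficient decision, put

$$y_n=\frac{N}{N-1}h_n^*-w=\frac{N}{N-1}\Big(\tau_n^*-v_n+\frac wN\Big).$$

Then $(\frac1N\sum_n\|y_n\|_2^2)^{1/2}\le2(B+1)\le4B$, and (1) gives

$$(I-G)w=\frac1N\sum_nE_ny_n-\frac{R^*}{N-1}.$$

For any unit vector $\psi$, the Cauchy–Schwarz inequality yields

$$\Big\langle q(G)\frac1N\sum_nE_ny_n,\ \psi\Big\rangle\le4B\Big(\frac1N\sum_n\|E_nq(G)\psi\|_2^2\Big)^{1/2}=4B\,\|G^{1/2}q(G)\psi\|_2\le\frac{4B}{k}.$$

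Thus $\|q(G)(I-G)w\|_2\le\|R^*\|_2/(N-1)+\varepsilon/2$. Apply Lemma 2 with $\delta=\varepsilon/2$, and take the infimum over $h^*$. ∎

### B.3 Proof of the theorem in Section 7

We use the following result on approximate degree [17, 18]. There is $c_0>0$ such that, for every integer $\nu$ and every $2^{-\nu}\le\beta\le1/3$, any real polynomial that is within $\beta$ of the indicator of $0$ on $\{0,\dots,\nu\}$ has degree at least $c_0\sqrt{\nu\log(1/\beta)}$.

*Proof of Theorem 3.* Fix an integer $2\le\nu\le N/2$ and $2^{-\nu}\le\beta\le1/3$, and let $k=\lceil c_0\sqrt{\nu\log(1/\beta)}\rceil$. By linear programming duality, there are reals $\sigma_0,\dots,\sigma_\nu$ with

$$\sum_i|\sigma_i|=1,\qquad\sigma_0\ge\beta,\qquad\sum_i\sigma_i\,p(i)=0\quad\text{whenever }\deg p<k.\tag{6}$$

The positive and negative parts $\sigma^\pm$ each have mass $1/2$. Put $\Delta=\lfloor N/(2\nu)\rfloor$, so that $N/(4\nu)\le\Delta\le N/4$.

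We assume that $Q\le(4/3)^{k/2}$ and derive a contradiction for suitable parameters.

**The two worlds.** For $J\subseteq\mathcal N$, let $Z_J$ be independent centered Gaussian fields on $\Omega$ with covariance $(-1/2)^{|\{n\notin J:\ t_n\ne s_n\}|}$. This covariance is a positive multiple of the matrix of $\Pi_J$, so $Z_J$ lies in the range of $\Pi_J$ almost surely. Define

$$Y_j=\binom Nj^{-1/2}\sum_{|J|=j}Z_J,\qquad X^1=\sum_i\sqrt{\sigma_i^+}\,Y_{i\Delta},\qquad X^0=\sum_i\sqrt{\sigma_i^-}\,Y_{i\Delta}.$$

In both worlds, $g(t)$ has variance $1/2+\pi^2/4<3$.

**Comparing densities.** Suppose that $t$ and $s$ differ in $r$ coordinates. Expand the product of $-\frac12+\frac32\mathbf 1[n\in J]$ over these coordinates, and average over $J$. This shows that the covariance of $Y_j(t)$ and $Y_j(s)$ is

$$\kappa_r(j)=\sum_{a=0}^r\binom ra\Big(-\frac12\Big)^{r-a}\Big(\frac32\Big)^a\frac{\binom ja}{\binom Na},$$

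a polynomial in $j$ of degree at most $r$. Each factor of the product has absolute value $\frac12+\frac12\mathbf 1[n\in J]$. Expanding in the same way, and using $\binom ja/\binom Na\le(j/N)^a$, gives

$$|\kappa_r(j)|\le2^{-r}(1+j/N)^r\le(3/4)^r\qquad(j\le N/2).$$

By (6), the covariance matrices $\Sigma^0$ and $\Sigma^1$ of $X^0$ and $X^1$ agree when $r<k$. Their other entries differ by at most $(3/4)^k$.

Let $|A|\le Q$, and let $X^{(u)}$ be centered Gaussian with covariance $(1-u)\Sigma^0+u\Sigma^1$. Gaussian interpolation and (3) give

$$\Big|\frac{d}{du}\mathbf E\,\Phi(X^{(u)})\Big|=\frac12\Big|\sum_{t,s\in A}(\Sigma^1-\Sigma^0)_{ts}\,\mathbf E\,\partial_t\partial_s\Phi(X^{(u)})\Big|\le\frac{Q^2}{2}\Big(\frac34\Big)^k\mathbf E\,\Phi(X^{(u)}).$$

Hence $D_1\le e^{1/2}D_0\le2D_0$, and Lemma 4 applies.

**The mechanism is unbalanced.** In world 1, Gaussian integration by parts and Chebyshev's inequality give

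$$\mathbf E_1\langle\bar g,Y_0\rangle=\sqrt{\sigma_0}\ \mathbf P_1(|g(t)|<M)\ge\sqrt\beta/2.$$

Lemma 3(ii) with $z=Y_0$ gives $\|R\|_2\|Y_0\|_2\ge\gamma\langle\bar g,Y_0\rangle$. Since $\mathbf E_1\|Y_0\|_2^2=1$, the Cauchy–Schwarz inequality and Lemma 4 imply

$$\mathbf E_0\|R\|_2^2\ge\gamma^2\beta/8.\tag{7}$$

**World 0 permits near balance.** Apply Lemma 3(iii) with

$$u_n=\frac\alpha M\sum_{J\ni n,\ |J|\ge\Delta}\frac N{|J|}\,\Pi_Jg.$$

The field $X^0$ has no component with $|J|<\Delta$. The resulting VCG mechanism therefore has revenue

$$R^*=\gamma\Big(g-\bar g-\sum_{|J|<\Delta}\Pi_J\zeta\Big).$$

The rank of $\Pi_J$ is $2^{N-|J|}$. So the expected squared norm of the last sum is $\frac{\pi^2}{4}\Pr[\mathrm{Bin}(N,1/3)<\Delta]$, which is at most $\frac{\pi^2}{4}e^{-N/72}$ by Hoeffding's inequality. Together with (4) and the orthogonality of the $\Pi_J$, this gives

$$\mathbf E_0\|R^*\|_2^2\le C\gamma^2\big(e^{-M/2}+e^{-N/72}\big),\qquad\frac1N\sum_n\|u_n\|_2^2\le4\nu\Big(\frac\alpha M\Big)^2\|g\|_2^2.\tag{8}$$

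**Part (a).** Take $\nu=\lfloor N/2\rfloor$, $\beta=\varepsilon$, $\alpha=1$, and $M=8\log(1/\varepsilon)$. These choices are admissible when $e^{-N/288}\le\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is small.

By (8), $\mathbf E_0\,\mathrm{OPT}_2^2\le C\gamma^2\varepsilon^4$. Also $N\le200M\gamma$. The assumed guarantee and (7) now give

$$\varepsilon/8\le C\varepsilon^2(1+M^2),$$

which is false for small $\varepsilon_0$. Hence $Q>(4/3)^{k/2}$, proving (a).

**Part (b).** Take $\beta=1/3$, $\alpha=10^4M\varepsilon$, and $\nu=\lfloor c_1(B/\varepsilon)^2\rfloor$, where $M$ and $c_1\le1/2$ are absolute constants chosen below. Then $\gamma\ge50\varepsilon N$.

By Lemma 3(iii) and (8), the mean squared payment of the mechanism with revenue $R^*$ is at most $8\cdot10^4c_1B^2\|g\|_2^2+1/2$. By Markov's inequality, it exceeds $B^2$ with probability at most $Cc_1$. On that event, use $u_n=0$ instead. This choice has payments at most $1/100$ and revenue at most $\gamma M$ in absolute value. Therefore

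$$\mathbf E_0\,\mathrm{OPT}_2(B)^2\le C\gamma^2\big(e^{-M/2}+e^{-N/72}+c_1M^2\big).$$

Choose $M$ large, then $c_1$ small, and then $\varepsilon_0$ small. Since $N\ge\varepsilon_0^{-2}$, we can make the right side at most $\gamma^2/100$ while ensuring $\alpha\le1$ and $2\le\nu\le N/2$.

The assumed guarantee and (7) then give $\frac1{24}\le\frac2{100}+\frac2{2500}$, which is false. Hence $Q>(4/3)^{k/2}\ge\exp(cB/\varepsilon)$. ∎

### B.4 Proofs of the theorems in Section 8

*Proof of Theorem 4.* Let $Q\le1.02^m$ be the cost, and take $\alpha=1$ and $M=8\log m$. Throughout, $m$ is sufficiently large.

**The two worlds.** The matrix of $\Pi$ on $\Omega$ is $\Pi(t,s)=\prod_{n\le m}(\mathbf 1[t_n=s_n]-\frac13)$. Thus

$$\max_s|\Pi(t,s)|=\sum_s\Pi(t,s)^2=(2/3)^m,\qquad\sum_s|\Pi(t,s)|^3=(10/27)^m.$$

Put $X^i=\Pi\xi^i$, where $\xi^i$ has i.i.d. symmetric values:

- In world 1, $|\xi^1(s)|=(3/2)^{m/2}$ always.
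- In world 0, $|\xi^0(s)|=(5/3)^m$ with probability $(27/50)^m$, and $\xi^0(s)=0$ otherwise.

Both variables have variance $(3/2)^m$ and third absolute moment at most $\mu:=(5/2)^m$. Hence $X^i(t)$ has variance $1$ in both worlds. On the other hand, $\mathbf E_0|\xi^0(s)|=0.9^m$.

**Comparing densities.** Fix $y$ and $A$ with $|A|\le1.02^m$. We replace the values of $\xi^1$ by those of $\xi^0$ one at a time. At the step for $s$, condition on all other values. Let $\psi(a)$ be $\Phi(\Pi\xi)$ as a function of $\xi(s)=a$, and let $P$ be its quadratic Taylor polynomial at $0$. Put $b_s=\sum_{t\in A}|\Pi(t,s)|$.

By (3), $|\psi'|\le b_s\psi$, $|\psi''|\le b_s^2\psi$, and $|\psi'''|\le2b_s^3\psi$. If $|a|b_s\le1$, it follows that

$$\psi(0)\le e\,\psi(a),\qquad|\psi(a)-P(a)|\le|ab_s|^3\psi(0).\tag{9}$$

If $|a|b_s>1$, then $P(a)\le3|ab_s|^3\psi(0)$ while $\psi(a)>0$. So for every $a$,

$$\psi(a)\ge P(a)-3|ab_s|^3\psi(0).\tag{10}$$

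We can apply (9) to $\xi^1(s)$, because $|\xi^1(s)|\,b_s\le|A|(2/3)^{m/2}\le1$. We apply (10) to $\xi^0(s)$. The two variables give $P$ the same expectation, so

$$\mathbf E\,\psi(\xi^0(s))\ge\mathbf E\,\psi(\xi^1(s))-4\mu b_s^3\psi(0)\ge(1-11\mu b_s^3)\,\mathbf E\,\psi(\xi^1(s)).$$

Hölder's inequality gives $\mu\sum_sb_s^3\le|A|^3(25/27)^m$. This tends to zero because $1.02^3\cdot25/27<1$. Multiplying over all steps yields

$$D_0(A,y)\ge\big(1-11|A|^3(25/27)^m\big)D_1(A,y).\tag{11}$$

In particular, Lemma 4 applies.

**The mechanism is unbalanced.** In world 1, let $z=X^1$. Each $z(t)$ is a Rademacher sum of variance $1$. Hence (4) holds, and

$$\mathbf P_1(\|z\|_\infty>2\sqrt m)\le2\cdot3^me^{-2m}.$$

We have $\mathbf E_1\langle g,z\rangle=1$, so (4) gives $\mathbf E_1\langle\bar g,z\rangle\ge1-O(m^{-2})$. Since $|\langle\bar g,z\rangle|\le M\|z\|_2$, the event $\|z\|_\infty>2\sqrt m$ contributes $o(1)$ to this expectation.

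Lemma 3(ii) gives $\|R\|_1\|z\|_\infty\ge\gamma|\langle\bar g,z\rangle|$. Thus $\mathbf E_1\|R\|_1\ge\gamma/(4\sqrt m)$, and Lemma 4 gives

$$\mathbf E_0\|R\|_1\ge\frac{\gamma}{8\sqrt m}.\tag{12}$$

**World 0 permits near balance.** By (5), $U=(I-\Pi)(\zeta-\xi^0)$ is a sum of functions that each omit one coordinate. The remainder is

$$\rho:=\bar g-U=\xi^0+\Pi\zeta+(\bar g-g).$$

The first two terms have expected $L^1$ norms at most $0.9^m$ and $\frac\pi2(2/3)^{m/2}$.

For the third term, (11) with $|A|=1$ and (4) in world 1 give $\mathbf P_0(|g(t)|>M)=O(m^{-4})$. Since $\mathbf E_0\,g(t)^2<4$, the Cauchy–Schwarz inequality gives $\mathbf E_0\|\bar g-g\|_1=O(m^{-2})$. Hence $\mathbf E_0\|\rho\|_1=O(m^{-2})$.

Choose the $u_n$ in Lemma 3(iii) so that $\frac1N\sum_nu_n=U/M$. The revenue on the support is then $-\gamma\rho\chi$. Add $\gamma\max_{t_1}|\rho|$ to $h_1$, where the maximum is over the three supported types. The revenue becomes nonnegative on the support, and its mean is at most $4\gamma\|\rho\|_1$.

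Finally, set $h_n$ to a large constant whenever $t_{-n}$ has probability zero. Every profile outside the support has such an $n$. This secures ex post WBB everywhere without changing the mean. Therefore $\mathbf E_0\,\mathrm{OPT}_+\le C\gamma/m^2$.

Combining this bound with (12) gives

$$\mathbf E_0\big[\|R\|_1-m\,\mathrm{OPT}_+\big]\ge\frac{\gamma}{16\sqrt m}.$$

Some $f$ attains at least this value. Since $\gamma=(N-1)/(800\log m)$, the theorem follows. ∎

*Proof of Theorem 5.* **The packing program.** Ex post $\theta$-IR is equivalent to

$$h_n(t_{-n})\le\bar h_n(t_{-n}):=\min_{t_n}\{w(t)-\theta(t_n)\}.$$

Let $b(t)$ be the revenue of $\bar h$. Feasibility gives $b\ge0$, and $\theta\ge0$ gives $b\le w\le N$.

A *line* $\ell=(n,t_{-n})$ contains the profiles that extend $t_{-n}$. We seek rebates $r_\ell=\bar h_n-h_n\ge0$ that maximize $\sum_\ell\mathbb P(\ell)r_\ell$ subject to $\sum_{\ell\ni t}r_\ell\le b(t)$ for all $t$. The optimum $V^*$ is at most $N$, and $\mathrm{OPT}_+^\theta=\mathbb E[b]-V^*$.

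Put $b_\ell=\min_{t\in\ell}b(t)$ and $c_\ell=\mathbb P(\ell)b_\ell$. Give zero rebate to lines with $c_\ell=0$, and discard them together with the profiles that lie on no remaining line. If no line remains, we are done. Otherwise write $r_\ell=b_\ell y_\ell$, and put

$$A_{t\ell}=\max\{b_\ell/b(t),\ \varepsilon/N\}\quad\text{for }t\in\ell,$$

with $A_{t\ell}=0$ for $t\notin\ell$.

Every $y\ge0$ with $Ay\le1$ gives feasible rebates. Conversely, feasible rebates have $y\le1$ and hence $Ay\le1+\varepsilon$. So the maximum $V=c\cdot y^*$ of $c\cdot y$ subject to $y\ge0$ and $Ay\le1$ is at least $V^*/(1+\varepsilon)$.

The vector $y^0\equiv1/N$ satisfies $Ay^0\le1$, so $\sum_\ell c_\ell\le NV$. Put $\omega_t=\frac N\varepsilon\sum_{\ell\ni t}c_\ell$ and $W=N^2K/\varepsilon$. Then $\sum_t\omega_t\le WV$, and $\omega_tA_{t\ell}\ge c_\ell$ for $t\in\ell$.

**The iteration.** Let $p=1+\varepsilon^{-1}\log W$ and $\Psi(y)=\sum_t\omega_t(Ay)_t^p$. Starting from $y^0$, repeat the update

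$$y'_\ell=y_\ell\Big(\frac{c_\ell}{\lambda_\ell}\Big)^{1/(p-1)},\qquad\lambda_\ell=\sum_t\omega_tA_{t\ell}(Ay)_t^{p-1}.$$

The update has three properties. First, $\lambda_\ell\ge c_\ell(Ay)_t^{p-1}$ for $t\in\ell$. Thus $y'_\ell\le y_\ell/(Ay)_t$, which gives $Ay'\le1$.

Second, Jensen's inequality in each row gives

$$\Psi(y')\le\sum_\ell\lambda_\ell y_\ell(y'_\ell/y_\ell)^p=c\cdot y'.$$

Third, put $\pi_\ell=c_\ell y^*_\ell/V$. Hölder's inequality gives $\lambda\cdot y^*\le\Psi(y)^{1-1/p}(WV)^{1/p}$. By Jensen's inequality,

$$\sum_\ell\pi_\ell\log\frac{y'_\ell}{y_\ell}\ge-\frac1{p-1}\log\frac{\lambda\cdot y^*}{V}\ge-\frac1p\log\frac{\Psi(y)}V-\frac{\log W}{p(p-1)}.$$

Sum this inequality over the iterates $y^0,\dots,y^T$. The left sides total at most $\log N\le\log W$, and $\Psi(y^0)\le WV$. For $T=\lceil\varepsilon^{-1}(p+1)\log W\rceil$, we obtain

$$-\frac1T\sum_{s=1}^T\log\frac{c\cdot y^s}{V}\le\frac{(p+1)\log W}{T}+\frac{2\log W}{p-1}\le3\varepsilon.$$

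The average of $y^1,\dots,y^T$ is feasible. By the arithmetic–geometric mean inequality, its value is at least $e^{-3\varepsilon}V\ge(1-4\varepsilon)V^*$. Replacing $\varepsilon$ by $\varepsilon/4$ gives the claimed expected revenue.

**The cost.** Each rebate is a fixed number attached to its line, so it does not depend on its recipient's report. An update on a line uses only the lines that meet it, and $b(t)$ uses only profiles within Hamming distance $1$ of $t$. The $N$ rebates at a reported profile are therefore determined by $w$ and $\mathbb P$ within distance $O(T)$ of that profile. This takes $(NK)^{O(T)}=\exp(O(\varepsilon^{-2}\log^3(NK/\varepsilon)))$ evaluations. ∎
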